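# Frequency Sketches with Doubly Logarithmic Time per Insertion or Deletion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Count-Min and CountSketch spend $\Theta(\log(1/\delta))$ time per stream element to reach failure probability $\delta$. We show that this cost can be reduced exponentially, at every accuracy and with only a constant-factor increase in space. Our setting is a word RAM with $w$-bit words and a stream of unit insertions and deletions, fixed independently of the algorithm's random bits.

We give a linear sketch of $O(k\log(1/\delta))$ words that has the $\ell_2$ error guarantee of a width-$\Theta(k)$ CountSketch and worst-case update time

$$O\left(1+\frac{\log(1/\delta)\,\log\log(1/\delta)}{w}\right).$$

This is constant for $\delta\ge 2^{-w/\log w}$. Over a universe of size $n$, we obtain $\ell_2$ heavy hitters with high probability using $O(k\log n)$ words, $O(\log\log n)$ worst-case update time, and $k\cdot\mathrm{polylog}(n)$ query time. The previous update times in this space, which also allow large increments, were $O(\log n)$ in general and $O(\log^{0.582}n)$ for $k=\log^{o(1)}n$. Minibatches of at least $k$ updates can be processed in parallel with the same expected work per element and polylogarithmic depth.

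### Categories and Subject Descriptors

F.2.2 [**Theory of Computation**]: Analysis of Algorithms and Problem Complexity—*Nonnumerical Algorithms and Problems*

### Keywords

update time; linear sketch; heavy hitters; word-level parallelism; parallel streaming

## 1. INTRODUCTION

A stream monitor is useful only if it keeps up with its input. For frequency-based aggregates, the standard summaries that tolerate deletions are Count-Min [CM05] and CountSketch [CCF04]. Both become reliable by repetition. They keep $\Theta(\log(1/\delta))$ independent rows, and every element visits every row. To find heavy hitters among $n$ possible items, one takes $\delta=1/\mathrm{poly}(n)$ and pays $\Theta(\log n)$ per element.

Tangwongsan, Tirthapura, and Wu [TTW14] studied these aggregates when the stream arrives in minibatches. Their counter-based algorithms for frequent items do constant work per element, but their parallel Count-Min sketch retains the factor $\log(1/\delta)$. Larsen, Nelson, and Nguyễn [LNN15] asked whether this factor is necessary, and whether heavy hitters need roughly logarithmic update time.

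For streams of insertions and deletions, we show that almost all of the factor can be removed. Our algorithms collect small minibatches internally and process all rows of the sketch together inside machine words. Batching thus reduces the total work, even on one processor.

### 1.1 Our Contributions

Let $x\in\mathbb Z^n$ be the frequency vector. Each update changes one coordinate by $+1$ or $-1$, and coordinates may become negative. Let $x_{-k}$ be $x$ with its $k$ entries of largest magnitude set to zero. Define

$$\mathrm{err}_k(x)=\frac{\|x_{-k}\|_2}{\sqrt k},\qquad \tau(d)=1+\frac{d\log d}{w},$$

where $w\ge\log n$ is the word size. For streams fixed independently of the random bits, we obtain the following.

—*Frequency Estimation* (Theorem 6.3): Using $O(k\log(1/\delta))$ words and $O(\tau(\log(1/\delta)))$ worst-case update time, we estimate any $x_i$ within $\mathrm{err}_k(x)$ with probability $1-\delta$. In particular, the update time is $O(1)$ for every $k$ and every $\delta\ge n^{-1/\log\log n}$.

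—*Heavy Hitters* (Theorem 6.1): Using $O(k\log n)$ words and $O(\log\log n)$ worst-case update time, we output a list of $O(k)$ items. With probability $1-1/\mathrm{poly}(n)$, it includes every $i$ with $|x_i|>\mathrm{err}_k(x)$. Producing the list takes $k\cdot\mathrm{polylog}(n)$ time.

—*Parallel Minibatches* (Theorem 6.4): Either structure absorbs $\mu$ updates in $O((\mu+k)\tau)$ expected work and polylogarithmic depth, where $\tau$ is its update time bound.

These guarantees imply those of Count-Min, because $\mathrm{err}_k(x)\le\|x\|_1/k$. If $x\ge0$, one counter tracks $\|x\|_1$, and adding $\|x\|_1/k$ to an estimate makes its error one-sided. The space for heavy hitters matches the lower bound of Jowhari, Sağlam, and Tardos [JST11] when $w=\Theta(\log n)$ and $k$ is at most a small power of $n$. Their hard streams have polynomially bounded increments, which can be expanded into unit updates.

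| Heavy hitters in $O(k\log n)$ words | Update time | Range of $k$ | Increments |
|---|---|---|---|
| [CCF04, LNNT16] | $O(\log n)$ | all | arbitrary |
| [AY20] | $O(\log^{0.582}n)$ | $\log^{o(1)}n$ | arbitrary |
| This paper | $O(\log\log n)$ | all | $\pm1$ |

The speedup has two costs. A point query takes $\mathrm{polylog}(1/\delta)$ time instead of $O(\log(1/\delta))$, and the constants are large.

Three obstacles arise when the failure probability is $2^{-d}$.

First, evaluating the hash functions of $d$ independent rows is already too slow. We use a *halving tree*, in which each node hashes a key to two names of half the length. Every level holds $O(d)$ bits per key and costs $O(1)$ operations per key in a batch. The leaves are dependent. However, a node's failure probability is exponentially small in the number of leaves it can spoil, which is enough for taking medians.

Second, the counters to be changed are long and scattered. We put packed short counters in front of them and update these with a sorting network.

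Third, for large $k$ the items must be divided among small sketches, evenly with probability $1-2^{-d}$. We derive such a hash function from the halving tree at the same cost per key.

### 1.2 Related Work

Without deletions, the Misra–Gries algorithm [MG82] achieves $\ell_1$ error with constant expected work per element, also in parallel [TTW14]. It gives neither the $\ell_2$ guarantee nor support for deletions.

Larsen, Nelson, and Nguyễn [LNN15] consider *non-adaptive* algorithms, in which the cells touched by an update depend only on the item and the random bits. With $w=\Theta(\log n)$, polylogarithmic space, and $\delta=1/\mathrm{poly}(n)$, such algorithms need $\Omega(\sqrt{\log n/\log\log n})$ update time. This also holds for unit updates, since repeating an update touches the same cells. Buffering places our algorithms outside that class.

The closest work is by Alman and Yu [AY20], who buffer updates and apply fast matrix multiplication. Their word RAM exponent is $2\omega/3-1$, which would still be $1/3$ if $\omega=2$. They allow polynomially large increments, and our results do not supersede theirs in that case. Buffering was used earlier to speed up hashing in [KNPW11].

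Our listing procedure adapts the ExpanderSketch of Larsen, Nelson, Nguyễn, and Thorup [LNNT16], which builds on [GLPS14]. From it we take the expander labels, the clustering theorem, and the reduction to sketches with logarithmically many heavy items.

Other ingredients also have precedents.

- Packed multiplicative hashing appears in [AHNR98], and running a sorting network in all fields of a word appears in [BBN14].
- Lemma 3.1 follows the recipe of Ishai et al. [IKOS08] for hashing with linear-size circuits.
- Hashing through a sequence of shrinking ranges was used for load balancing [CRSW13, MRRR14] and dimension reduction [KMN11].
- Combining expansion with random tables goes back to Siegel [Sie04]; see also [CPT15].
- Short counters backed by long ones are used in routers [SIPM02].

## 2. PRELIMINARIES AND NOTATION

Logarithms are binary, and $\|\cdot\|$ is the Euclidean norm. The word RAM has addition, subtraction, multiplication, comparisons, shifts, and bitwise operations. An item and the stream length each fit in a word. Probabilities refer to any one fixed time in a fixed stream. Our structures use sorting networks, a code, and an expander, all of polylogarithmic size and dependent only on the parameters. These are prepared before the stream begins. We count their storage but not the cost of preparing them.

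Through Section 5, $d=O(w)$ is a power of two exceeding a sufficiently large constant, and $\tau=\tau(d)$. We let $t$ be the power of two with $d/\log d\le t<2d/\log d$.

**Lemma 2.1 (cf. [Die96])** *Let $c\ge2$ and $s=\binom c2 b$. Let $P$ be a uniformly random polynomial of degree less than $c$ modulo $2^{s+\ell}$. The top $\ell$ bits of $P(i)$ are uniform and $c$-wise independent over $b$-bit keys $i$.*

Proof. The values at $c$ distinct keys are uniform on the image of a Vandermonde matrix. Its determinant has at most $s$ factors of two, so the image contains every vector whose entries are multiples of $2^s$. Hence the top bits are jointly uniform. □

**Programs:** A *$D$-bit program* is a fixed sequence of instructions on fixed $D$-bit registers. An instruction is a copy, a constant load, a bitwise operation, a fixed shift, an addition, a subtraction, or a multiplication by a fixed constant. Arithmetic is modulo $2^D$. The constants may depend on the random bits. The *size* of a program is its number of instructions. With one spare bit, a comparison can be turned into an all-zero or all-one mask, so conditional copies and swaps have size $O(1)$.

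**Lemma 2.2 (Packing)** *Let $F\ge2D$. A $D$-bit program of size $L$ can be run on $g$ inputs, held in $g$ fields of width $F$, by a $gF$-bit program of size $O(L)$.*

Proof. Replicate each loaded constant in all fields, and leave multipliers unchanged. Before a subtraction, add $2^D$ to each field of the minuend. After every instruction, clear all but the low $D$ bits of each field. No carry, product, or shift reaches the low $D$ bits of another field. □

We can also *transpose* $t$ registers of $t$ fields with size $O(t\log t)$. Each of $\log t$ rounds uses masks and shifts to exchange one bit of the register index with the same bit of the field index [Flo72].

**Lemma 2.3** *For $q\le M$ and values of $O(\log M)$ bits, each of the following has an $O(\log M)$-bit program of size $O(M\log M)$.*

*(a) Given $M$ pairs of an index in $[q]$ and a value, output the sum of the values at each index.*

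*(b) Given a table of $q$ values and $M$ indices, output the $M$ indexed values.*

Proof. We sort with a network of size $O(M\log M)$ [AKS83]. For (a), add a zero-valued dummy for each index. Sort by index, with the dummy last among equal indices, and take prefix sums. Sort the dummies to the front in index order and take consecutive differences.

For (b), sort table entries and requests together by index, with entries first. In one scan, copy each entry to the requests following it. Then sort the requests back into their original order. □

**Batches:** Suppose an $O(d)$-bit program of size $O(M\log d)$ handles $M$ updates, with $O(M)$ input and output registers. Put

$$g=\max\{1,\min\{\log d,\lfloor w/d\rfloor\}\}.$$

By Lemma 2.2, $g$ copies can run together in registers of $O(w)$ bits. A *batch* of $gM$ updates then takes $O(M\log d)$ words, including the program, and time

$$O(M\log d+gM)=O(gM\tau).\tag{1}$$

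We make such bounds worst-case by double buffering [AY20, Proposition 1]. While one buffer fills, each arrival advances the processing of the other by $O(\tau)$ steps. A query first finishes the pending work, padding an incomplete batch with zero updates.

## 3. HALVING TREES

This section constructs the hashing scheme used in the rest of the paper. It gives each key $t$ signed names of $O(\log d)$ bits, at a cost of $O(\log d)$ instructions per key.

### 3.1 Signed Hashing in Constant Size

We need nearly four-wise independent hashing. A cubic polynomial is unsuitable, because Lemma 2.2 does not support multiplying two variables.

**Lemma 3.1** *For every $b\ge1$, there is a random function from $2b$ bits to $b+1$ bits, computed by an $O(b)$-bit program of size $O(1)$, whose values at any four distinct keys are within total variation distance $2^{-5b}$ of uniform.*

Proof. Let $m=256b$. We compose three independent maps.

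1. A pairwise independent $f_1$ maps the key to $m$ symbols of three bits each.
2. A map $S$ replaces each symbol by one bit, using a separate random eight-entry table for each position. The bit stays in the symbol's lowest position.
3. A pairwise independent $f_2$ maps the result to $b+1$ bits.

Lemma 2.1 with $c=2$ gives constant-size programs for $f_1$ and $f_2$. To compute $S$, consider each of the eight symbol values. Mark the positions holding that value using $O(1)$ shifts and bitwise operations, and intersect the marks with a constant holding the corresponding table entries. Then take the OR of the eight results.

Fix four keys. Under $f_1$, any two agree in each position independently with probability $1/8$. By Hoeffding's inequality, except with probability $6e^{-m/32}$, every pair agrees in at most $m/4$ positions. Fix such an $f_1$. Each key then differs from all three others in at least $m/4$ positions.

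Choose one key, and condition on all table entries except those it alone reads. The other three outputs of $S$ are now fixed, while its own is uniform on at least $2^{m/4}$ strings. By the leftover hash lemma [HILL99], its final value is within $\frac12 2^{(b+1-m/4)/2}$ of uniform, jointly with $f_2$ and hence with the other three values. Applying this to each key bounds the total distance by

$$6e^{-8b}+2\cdot2^{(1-63b)/2}\le2^{-5b}.\qquad□$$

For $\ell\le b$, use $\ell$ output bits as an index $y(i)$ and one further bit as a sign $\sigma(i)$. We call the matrix defined by $He_i=\sigma(i)e_{y(i)}$ a *signed hash* with range $2^\ell$. Shorter keys are padded.

**Lemma 3.2** *Let $H$ be a signed hash with range $Q=2^\ell$, and fix vectors $u,v$.*

*(a) $\mathbf E(\langle Hu,Hv\rangle-\langle u,v\rangle)^2\le4\|u\|^2\|v\|^2/Q$. In particular, two distinct keys collide with probability at most $4/Q$.*

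*(b) Fix a key $i$, an integer $K\ge1$, and $0<\theta\le1$. Except with probability $12K/(\theta^2Q)$,*

$$|\langle Hu,He_i\rangle-u_i|\le\theta\,\mathrm{err}_K(u)\quad\text{and}\quad\mathrm{err}_K(Hu)\le2\,\mathrm{err}_K(u).$$

Proof. The difference in (a) is $\sum_{i\ne j}u_iv_j\sigma(i)\sigma(j)\mathbf 1[y(i)=y(j)]$. Under exact four-wise independence, its second moment is

$$Q^{-1}\sum_{i\ne j}(u_i^2v_j^2+u_iv_ju_jv_i)\le2\|u\|^2\|v\|^2/Q.$$

Each term of the expanded square involves at most four keys. By Lemma 3.1, the true moment differs by at most $2\cdot2^{-5b}\|u\|_1^2\|v\|_1^2\le2\cdot2^{-b}\|u\|^2\|v\|^2$.

For (b), $i$ collides with another of the $K$ largest coordinates with probability at most $4K/Q$. By (a) and Markov's inequality, the error contributed by $u_{-K}$ exceeds $\theta\,\mathrm{err}_K(u)$ with probability at most $4K/(\theta^2Q)$. Likewise, $\|Hu_{-K}\|^2>2\|u_{-K}\|^2$ has probability at most $4/Q$. Since $H(u-u_{-K})$ has at most $K$ nonzero entries, the claim follows. □

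### 3.2 The Tree

Let $\lambda=a\log d$ for an integer constant $a$. A *halving tree* is a complete binary tree with $t$ leaves. A node $v$ of height $h$ gives each key $i\in\{0,1\}^d$ a sign $\sigma_v(i)$ and a name $y_v(i)$ of $b_v=\lambda2^h$ bits.

At the root, the name is the padded key and the sign is $+1$. Every other node has an independent signed hash from $2b_v$ bits to $b_v$ bits. It applies this hash to the parent's name and multiplies the resulting sign by the parent's sign. Write $\Phi_ve_i=\sigma_v(i)e_{y_v(i)}$.

**Theorem 3.3** *For every constant $c\ge1$ and every sufficiently large constant $a$, each of the following holds with probability at least $1-2^{-cd}$.*

*(a) Given a fixed set $X$ of at most $d^c$ vectors, all but $t/c$ leaves $r$ satisfy $\big|\|\Phi_ru\|^2-\|u\|^2\big|\le d^{-c}\|u\|^2$ for every $u\in X$.*

*(b) Given a fixed key $i$ and fixed nonnegative weights on the other keys, at all but $t/c$ leaves the keys sharing the name of $i$ carry at most a $d^{-c}$ fraction of the weight.*

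Proof. Consider a non-root node $v$, and let $b=b_v$. For (a), say that $v$ *fails* if, for some $u\in X$, its hash changes the squared norm of the parent's image of $u$ by a fraction exceeding $2^{-b/8}$. For (b), say that $v$ fails if the keys that collide with $i$ at $v$, but not at its parent, carry more than a $2^{-b/8}$ fraction of the weight.

Condition on the hashes of the ancestors. By Lemma 3.2(a) and Markov's inequality, the two failure probabilities are at most $4d^c2^{-3b/4}$ and $4\cdot2^{-7b/8}$. Both are at most $2^{-b/2}$ for large $a$.

Along a root-to-leaf path, the numbers $2^{-b_v/8}$ sum to at most $2\cdot2^{-\lambda/8}$. If no node of the path fails, the leaf's distortion or colliding fraction is therefore at most $4\cdot2^{-\lambda/8}\le d^{-c}$.

Suppose more than $t/c$ leaves have a failed node on their path. The topmost failed nodes form an antichain $A$. Since $b_v$ is $\lambda$ times the number of leaves under $v$,

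$$\sum_{v\in A}b_v>\lambda t/c\ge ad/c.$$

For a fixed antichain, condition on all hashes outside it. Its nodes then fail independently, so they all fail with probability at most $2^{-ad/(2c)}$. There are at most $2^{2t}\le2^{2d}$ antichains. Taking $a\ge2c(c+2)$ completes the proof. □

**Lemma 3.4** *Let $F$ be any sufficiently large constant multiple of $\log d$. There is an $O(d)$-bit program of size $O(t\log t)$ that takes $t$ keys and outputs one register per leaf. This register holds the names and signs of the keys at that leaf, in order, in fields of width $F$.*

Proof. Use registers of $tF=O(d)$ bits. A node of height $h$ stores its $t$ signed names in $2^h$ registers, with fields of width $F2^h$. Thus each level occupies $t$ registers.

To compute a child, apply its hash to each of the parent's registers using Lemmas 3.1 and 2.2. Each result fits in the lower half of its field, so one shift and one OR combine two registers into one. This takes $O(t)$ instructions per level. Using the same pairing at all nodes of a level leaves the keys in the same fixed order at every leaf. We permute the input registers in advance to undo this order. □

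## 4. SKETCHES FOR FEW HEAVY ITEMS

We first treat the case in which the number of heavy items is polynomial in $d$.

**Theorem 4.1** *Let $1\le K\le d^{c_0}$ for a constant $c_0$. There is a structure for unit updates over $\{0,1\}^d$ that uses $O(Kd)$ words and $O(\tau)$ worst-case update time. In $d^{O(1)}$ time it returns an estimate $\hat x_i$ or a list of at most $18K$ keys. For each fixed $i$, with probability at least $1-2^{-3d}$, both of the following hold:*

- *$|\hat x_i-x_i|\le\mathrm{err}_K(x)$;*
- *if $|x_i|>\mathrm{err}_K(x)$, then $i$ is listed.*

### 4.1 The Sketch

Set $\theta=1/24$, and let $\gamma>0$ be a small absolute constant, fixed in Section 4.3. We use two known objects.

- For an absolute constant $\eta>0$, there is a binary linear code of length $t$ and dimension at least $\eta t$ that is encoded by $O(t)$ XOR gates and decoded from $\eta t$ errors in linear time [Spi96].
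- For a constant $\Lambda=\Lambda(\gamma)$, there is a simple $\Lambda$-regular graph on $[t]$ whose nontrivial eigenvalues have magnitude at most $\gamma\Lambda$ [Fri08]. We call it the expander.

Cut a key $i$ into $\lceil\eta t\rceil$ symbols of $O(\log d)$ bits, and encode each bit position separately. This gives symbols $\mathrm{enc}_r(i)$ for $r\in[t]$, from which $i$ can be recovered despite $\eta t$ wrong symbols.

Take two independent halving trees, and identify the leaves of each with $[t]$. The first supplies names $y'_r(i)$. The *label* $z_r(i)$ consists of $y'_r(i)$, the names $y'_{r'}(i)$ at the expander neighbors $r'$ of $r$, and $\mathrm{enc}_r(i)$. We call its first component the *name* of the label.

The second tree supplies $y_r$, $\sigma_r$, and $\Phi_r$. The *cell* of $i$ at leaf $r$ is $\kappa_r(i)=(z_r(i),y_r(i))$. There are $d^{O(1)}$ possible cells. Define

$$u^r=\sum_i x_i\,\sigma_r(i)\,e_{\kappa_r(i)}.$$

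We compress $u^r$ in two stages. Each leaf has a constant number $\rho$ of signed hashes $H$ with range $Q=\Theta(K\sqrt d)$. Each such $H$ has $s=\Theta(\log d)$ signed hashes $H'$ with range $Q'=\Theta(K)$, where $s\ge\log d$ and $Q'\ge96K/\theta^2$. All these hashes are independent, and $\rho$ and $s$ are odd.

The sketch consists of all the vectors $H'Hu^r$. It is linear in $x$ and has $t\rho sQ'=O(Kd)$ entries. To estimate a cell $\kappa$, we compute

$$\hat u^r_\kappa=\operatorname{median}_H\ \operatorname{median}_{H'}\ \langle H'Hu^r,H'He_\kappa\rangle.$$

### 4.2 Point Queries

Fix $x$ and $i$, and let $E=\mathrm{err}_K(x)$. Call the $K$ largest coordinates the *head* and the others the *tail*. Let $v^{r,z}$ be the restriction of $x_{-K}$ to the keys with label $z$ at leaf $r$. Put $\xi=\theta^2/(4K)$. A leaf $r$ is *good* if it satisfies three conditions.

1. The keys $j\ne i$ with $y'_r(j)=y'_r(i)$ all lie in the tail, and their squared frequencies sum to at most $\theta^2E^2/2$.
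2. $\Phi_r$ preserves, within a factor $1\pm\xi$, the squared norm of every $v^{r,z}$. It does the same for $e_i\pm v/\|v\|$ if $v=v^{r,z_r(i)}$ is nonzero.
3. Every cell satisfies $|\hat u^r_\kappa-u^r_\kappa|\le3\theta\,\mathrm{err}_K(u^r)$.

**Claim 4.2** *The constants can be chosen so that, with probability at least $1-2^{-3d}$, all but $\gamma t$ leaves are good.*

Proof. Choose a constant $c\ge\max\{4,3/\gamma\}$ with $d^{-c}\le\xi$. We show that each condition holds at all but $t/c$ leaves, except with probability $2^{-cd}$.

For Condition 1, give weight $1/K$ to each head key other than $i$. Give weight $x_j^2/(KE^2)$ to each tail key $j\neq i$, or zero if $E=0$. The total weight is at most 2. Theorem 3.3(b), applied to the first tree, bounds the colliding weight by $2\xi=\theta^2/(2K)$, which gives the condition.

Now fix the first tree. Over all leaves, Condition 2 concerns $d^{O(1)}$ fixed vectors. Apply Theorem 3.3(a) to the second tree, with a large enough constant.

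Finally, fix both trees, a leaf, and a cell. By Lemma 3.2(b), a hash $H$ fails with probability $O(d^{-1/2})$. Given $H$, each $H'$ fails with probability at most $1/8$, so the inner median fails with probability at most $2^s8^{-s/2}\le d^{-1/2}$. Hence, except with probability $d^{-1/3}$, the inner median has error at most

$$\theta\,\mathrm{err}_K(u^r)+\theta\,\mathrm{err}_K(Hu^r)\le3\theta\,\mathrm{err}_K(u^r).$$

The outer median fails with probability at most $2^\rho d^{-\rho/6}$. For a large constant $\rho$, a union bound over the cells shows that the leaf violates Condition 3 with probability at most $d^{-c(c+1)}$. These events are independent across leaves. More than $t/c$ of them occur with probability at most $2^td^{-(c+1)t}\le2^{-cd}$. □

**Claim 4.3** *At a good leaf $r$:*

*(a) every cell is estimated within $5\theta E$, and at most $9K$ cells have $|u^r_\kappa|>E/2$;*

*(b) $|\sigma_r(i)u^r_{\kappa_r(i)}-x_i|\le\theta E$;*

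*(c) if a cell's label has name $y'_r(i)$ but differs from $z_r(i)$, then $|u^r_\kappa|\le\theta E$.*

Proof. The head contributes to at most $K$ cells. The contribution of the tail has squared norm $\sum_z\|\Phi_rv^{r,z}\|^2\le2KE^2$. Thus $\mathrm{err}_K(u^r)\le\sqrt2E$, and at most $8K$ further cells exceed $E/2$. With Condition 3, this proves (a).

By Condition 1, no head key other than $i$ has label $z_r(i)$. The difference in (b) therefore equals $\langle\Phi_rv,\Phi_re_i\rangle-\langle v,e_i\rangle$ for $v=v^{r,z_r(i)}$. By Condition 2 and polarization, its magnitude is at most $\xi\|v\|\le\xi\sqrt KE\le\theta E$.

For a label $z$ as in (c), Condition 1 shows that the corresponding part of $u^r$ is $\Phi_rv^{r,z}$ and that $\|v^{r,z}\|^2\le\theta^2E^2/2$. Condition 2 at most doubles this. □

We report $\hat x_i=\operatorname{median}_r\,\sigma_r(i)\hat u^r_{\kappa_r(i)}$. Every good leaf gives a value within $6\theta E=E/4$ of $x_i$, so the median does too.

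### 4.3 Listing

We use the following result. Here $\mathrm{vol}$ is the sum of the degrees in a vertex set, and $e(A,B)$ counts the edges between $A$ and $B$.

**Theorem 4.4 ([LNNT16, Theorem 1])** *Let $\epsilon\le1/2000000$. Call a vertex set $W$ an $\epsilon$-spectral cluster if at most $\epsilon\,\mathrm{vol}(W)$ edges leave it and every partition $W=A\sqcup B$ satisfies*

$$e(A,B)\ge\frac{\mathrm{vol}(A)\mathrm{vol}(B)}{\mathrm{vol}(W)}-\epsilon\,\mathrm{vol}(W).$$

*Given a graph, one can find disjoint vertex sets, in polynomial time and linear space, such that every $\epsilon$-spectral cluster $W$ satisfies $\mathrm{vol}(W\triangle V)=O(\epsilon)\mathrm{vol}(W)$ for one of these sets $V$. The implied constant is absolute.*

The listing algorithm has three steps.

**(1)** At each leaf, score each name by the largest $|\hat u^r_\kappa|$ among its cells. Keep the $9K$ names of highest score, each with the label of a cell attaining its score.

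**(2)** Form a graph on the retained labels. Join labels at leaves $r$ and $r'$ if these leaves are adjacent in the expander and each label records the other's name in the appropriate position.

**(3)** Apply Theorem 4.4 with $\epsilon=4\gamma$. From each returned set, remove the vertices whose degree in the graph is below $\Lambda/2$. If at least $t/2$ vertices remain, take one of their code symbols at each leaf, fill missing positions arbitrarily, decode, and output the key.

The graph has at most $9Kt$ vertices, so the list has at most $18K$ keys. Each vertex has at most one neighbor in each adjacent leaf, so its degree is at most $\Lambda$. The cells can be enumerated one at a time, and the procedure uses $d^{O(1)}$ time and $O(Kd)$ words.

Suppose $|x_i|>E$ and all but $\gamma t$ leaves are good. At a good leaf, Claim 4.3 shows that the estimate for the cell of $i$ has magnitude above $3E/4$, and that at most $9K$ cells have such an estimate. Cells with the same name and another label have estimates of magnitude at most $E/4$. Step 1 therefore retains $z_r(i)$.

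Let $W$ be the set of these vertices, one for each good leaf. Those in adjacent leaves are joined. At most $\gamma\Lambda t$ expander edges touch a leaf that is not good. Consequently, at most $\gamma\Lambda t$ edges leave $W$, and

$$\sum_{v\in W}(\Lambda-\deg v)\le\gamma\Lambda t,\qquad\mathrm{vol}(W)\ge(1-2\gamma)\Lambda t.\tag{2}$$

For a partition $W=A\sqcup B$, the expander mixing lemma gives $e(A,B)\ge\Lambda|A||B|/t-\gamma\Lambda t$. For $\gamma\le1/4$, we also have

$$\frac{\mathrm{vol}(A)\mathrm{vol}(B)}{\mathrm{vol}(W)}\le\frac{\Lambda|A||B|}{(1-2\gamma)t}\le\frac{\Lambda|A||B|}{t}+\gamma\Lambda t.$$

Since $\mathrm{vol}(W)\ge\Lambda t/2$, the set $W$ is a $4\gamma$-spectral cluster.

Some returned set thus differs from $W$ by volume $O(\gamma)\Lambda t$. By (2), at most $2\gamma t$ vertices of $W$ have degree below $\Lambda/2$. After the removal in Step 3, the set differs from $W$ in $O(\gamma)t$ vertices, with an absolute implied constant. We fix $\gamma$ small enough that Theorem 4.4 applies, at least $t/2$ vertices remain, and at most $\eta t$ symbols are wrong. Then $i$ is listed.

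### 4.4 Maintaining the Sketch

We keep a *long counter* for each entry of the sketch. We also keep a *short counter* of $O(\log d)$ bits for each of the $t\rho Q$ entries of the vectors $Hu^r$. The short counters occupy $\rho Q$ registers, with one field per leaf, and hold changes not yet passed to the long counters. To *flush* a short counter, we add its value, with the proper signs, to its $s$ long counters and reset it. This takes $O(\log d)$ time.

Let $M=\max\{Q,t\}$. The following $O(d)$-bit program computes the effect of $M$ updates on the short counters. Steps 1–3 are applied to each group of $t$ keys.

**(1)** Evaluate both trees using Lemma 3.4.

**(2)** Spread the message symbols of each key into separate fields, using $\log t$ rounds of masks and shifts. Transpose, so that a register holds one symbol position of all $t$ keys. Run the encoder's $O(t)$ XOR gates on these registers.

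**(3)** For each leaf, assemble the cells of the $t$ keys from $O(1)$ registers. Apply the leaf's $\rho$ hashes $H$ using Lemma 2.2. Transpose again. Each key now has $\rho$ registers, whose $r$-th fields hold its indices and signs at leaf $r$.

**(4)** Copy each update's increment to all fields by multiplying it by a constant, and apply the signs. For each of the $\rho$ hash positions, run Lemma 2.3(a) in all $t$ fields at once.

The size is $(M/t)\cdot O(t\log t)+O(M\log M)=O(M\log d)$. By (1), a batch of $gM$ updates takes $O(gM\tau)$ time. Adding the $g$ results to the short counters takes another $O(gQ)$ time.

Divide the short counters into $d$ nearly equal parts, and flush one part after each batch, cyclically. This costs

$$O((tQ/d+1)\log d)=O(M)$$

per batch. No short counter exceeds $dgM=d^{O(1)}$ in magnitude, so $O(\log d)$ bits suffice. Double buffering gives $O(\tau)$ worst-case update time.

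A query finishes the buffered updates and flushes every short counter, in $d^{O(1)}$ time. By linearity, the long counters then equal the sketch of Section 4.1.

The program, buffers, and short counters take $O(M\log d)=O(K\sqrt d\log d+d)$ words. The $O(d)$ hashes $H'$ take $O(1)$ words each. The total space is $O(Kd)$ words, which proves Theorem 4.1.

## 5. SPLITTING THE UNIVERSE

For large $k$, we divide the keys into blocks and apply Theorem 4.1 in each. The division needs a strong load guarantee and must itself cost only $O(\tau)$ per key.

**Theorem 5.1** *There is an absolute constant $c_1\ge1$ such that, for every power of two $B\le2^d$, there is a random function $\beta:\{0,1\}^d\to[B]$ with the following properties.*

- *Using at most $d^{c_1}$ words, including a buffer, $\beta$ can be stored and evaluated in batches in $O(\tau)$ time per key.*
- *For each fixed set $G$ of at most $Bd$ keys, with probability at least $1-2^{-4d}$, every block receives fewer than $32d$ keys of $G$.*

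Proof. Take a halving tree satisfying Theorem 3.3 with $c=20$ and $a\ge20$. Give each leaf $r$ an independent, uniformly random table $S_r:\{0,1\}^\lambda\to\{0,1\}^\lambda$. Let $Y(i)$ be the integer of $D=tF$ bits whose $r$-th field is $S_r(y_r(i))$. Set $\beta(i)=f(Y(i))$, where

$$f(Y)=\left\lfloor\frac{(\alpha Y+\alpha')\bmod(2^DB)}{2^D}\right\rfloor$$

is the pairwise independent function of Lemma 2.1, with its values identified with $[B]$.

To evaluate $\beta$ on $M=2^\lambda$ keys, apply Lemma 3.4 and transpose. Run Lemma 2.3(b) in all $t$ fields, using table $S_r$ in field $r$, and then apply $f$. The program has size $O(M\log d)$, so (1) gives the first property. We prove the second in three steps.

*Half of the fields suffice.* For a set $R$ of $t/2$ leaves, let $A_R$ consist of the integers with arbitrary $\lambda$-bit values in the fields of $R$ and zeros elsewhere. Then $|A_R|\ge2^{10d}$. Call $f$ *balanced* if it sends at most a $2/B$ fraction of each $A_R$ to each block. By Chebyshev's inequality and a union bound, $f$ is unbalanced with probability at most $2^tB^22^{-10d}\le2^{-7d}$.

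A balanced $f$ sends at most a $4/B$ fraction of any translate $Y'+A_R$ to one block. Indeed, translation cyclically shifts the values $\alpha Y+\alpha'$, and a shifted interval of length $2^D$ meets at most two aligned intervals.

*Free sequences.* Call a key *fresh* for a set of other keys if, at $t/2$ or more leaves, its name differs from all of theirs. A sequence is *free* if each key is fresh for its predecessors. These notions depend only on the tree.

Fix the tree and a balanced $f$. A free sequence of length $m$ lands entirely in a given block with probability at most $(4/B)^m$. To see this, condition on all table entries except $t/2$ that only the last key reads. The blocks of the earlier keys are then determined, and the last key's $Y$ is uniform on a translate of some $A_R$. The bound follows by induction.

*Counting.* Let $p=32d$. Apply Theorem 3.3(b) with unit weights on a fixed set of fewer than $p$ keys. It shows that a fixed further key fails to be fresh for this set with probability at most $2^{-20d}$.

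Suppose a given block contains $p$ keys of $G$, and list them in increasing order. Either the list is free, or a free prefix of some length $m<p$ is followed by a key that is not fresh for it. There are $\binom{|G|}m$ choices of prefix and at most $2^d$ choices of the next key. Also $\binom{|G|}m(4/B)^m\le(4d)^m/m!$.

The bound $(4/B)^m$ holds for every tree in which the prefix is free, so we may multiply it by the probability that the next key is not fresh. The probability that $f$ is balanced and the block is overloaded is therefore at most

$$\frac{(4d)^p}{p!}+2^d\,2^{-20d}\sum_{m<p}\frac{(4d)^m}{m!}\le(e/8)^{32d}+2^{-19d}e^{4d}\le2^{-12d}.$$

Summing over the blocks and adding $2^{-7d}$ gives less than $2^{-4d}$. □

## 6. FREQUENCY ESTIMATION AND HEAVY HITTERS

We now combine the two constructions. All results in this section use the model of Section 2.

### 6.1 High Probability

**Theorem 6.1** *Let $1\le k\le n$, and let $c\ge1$ be a constant. There is a structure for unit insertions and deletions that uses $O(k\log n)$ words and has worst-case update time $O(\tau(\log n))=O(\log\log n)$. It answers a point query in $\mathrm{polylog}(n)$ time and produces a list of $O(k)$ items in $k\cdot\mathrm{polylog}(n)$ time. With probability at least $1-n^{-c}$, all $n$ estimates have error at most $\mathrm{err}_k(x)$ and the list contains every $i$ with $|x_i|>\mathrm{err}_k(x)$.*

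This is the next lemma with $d=\Theta(\log n)$ and $d\ge c\log n$.

**Lemma 6.2** *Let $d$ be as in Section 2, and let $1\le k\le2^d$. Over the universe $\{0,1\}^d$, the correctness guarantees of Theorem 6.1 can be achieved with probability at least $1-2^{-d}$, using $O(kd)$ words and $O(\tau(d))$ worst-case update time. Point queries take $d^{O(1)}$ time, and listing takes $kd^{O(1)}$ time.*

Proof. If $k\le d^{c_1}$, apply Theorem 4.1 with $K=k$ and take a union bound over the keys.

Otherwise, choose a power of two $B$ with $k\le Bd<2k$. Split the keys using Theorem 5.1, and give each block the structure of Theorem 4.1 with $K=64d$. The space is $O(BKd+d^{c_1})=O(kd)$. A double buffer evaluates $\beta$ and forwards each update to its block, in $O(\tau)$ worst-case time. A query first empties this buffer. The combined list has at most $18KB=O(k)$ keys.

For the analysis, order the keys by decreasing $|x_i|$ and cut them into groups $G_1,G_2,\ldots$ of size $Bd$, with the last possibly smaller. Except with probability $2^d2^{-4d}$, each block has fewer than $32d$ keys of each group. A block then has at most $K$ keys from $G_1\cup G_2$. The squared frequencies of its other keys sum to at most

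$$32d\sum_{j\ge3}\max_{i\in G_j}x_i^2\le\frac{32d}{Bd}\sum_{j\ge2}\sum_{i\in G_j}x_i^2\le32d\cdot\mathrm{err}_k(x)^2.$$

The block's vector thus has $\mathrm{err}_K$ at most $\mathrm{err}_k(x)$. Condition on $\beta$ and apply Theorem 4.1 to each key in its own block. The total failure probability is at most $2^{-3d}+2^d2^{-3d}\le2^{-d}$. □

**Larger increments.** Theorem 6.1 extends to integer increments of magnitude at most $J\le2^{\sqrt{\log n}}$, with the same space and update time $O(\log\log n+\log J)$. Write each increment as $\ell=O(1+\log J/\log d)$ signed digits in base $d$. Run the program of Section 4.4 once per digit position, with separate short counters, and multiply by the place value when flushing. The short counters take $O(\ell Q)=O(Kd)$ words, and the time grows by a factor $\ell$.

### 6.2 Arbitrary Failure Probability

**Theorem 6.3** *Let $1\le k\le n$ and $0<\delta\le1/4$, and put $L=\log(1/\delta)$. There is a structure for unit insertions and deletions that uses $O(kL)$ words and has worst-case update time $O(1+L\log L/w)$. For any fixed $i$, it returns in $L^{O(1)}$ time an estimate that is within $\mathrm{err}_k(x)$ of $x_i$ with probability at least $1-\delta$.*

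Proof. First assume $L\le w$. We reduce both the number of heavy items and the universe size to $\mathrm{poly}(1/\delta)$. Let $R=C/\delta$ for a large constant $C$. Let $P$ be the largest power of two not exceeding $\max\{1,k/R\}$, and put $k'=k/P<2R$. Divide the items into $P$ parts by a three-wise independent function from Lemma 2.1.

Write $T=\|x_{-k}\|^2$. Every squared entry of $x_{-2k}$ is at most $T/k$. Condition on the part containing $i$, and consider the other items in it.

- The number that are among the $2k$ largest has mean and variance at most $2k'$.
- The sum of the squared frequencies of the rest has mean at most $T/P$ and variance at most $T^2/(kP)$.

If $P>1$, then $k'\ge R$. Chebyshev's inequality bounds these two quantities by $4k'$ and $2T/P$, except with probability $2/R$. If $P=1$, both bounds always hold. With $K=\lceil32k'\rceil$, the vector $x'$ of this part then satisfies

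$$\mathrm{err}_K(x')\le\sqrt{2T/(PK)}\le\mathrm{err}_k(x)/4.$$

Choose a sufficiently large power of two $d=O(L)$ with $2^d\ge R^3$. Let $H$ be a signed hash from the items to $\{0,1\}^d$. For each part, maintain the image of its vector under $H$ using Lemma 6.2 with parameter $K$. All parts may share one splitting function $\beta$. The space is $O(PKd)=O(kL)$, and the two additional hashes take $O(1)$ time.

To answer a query, estimate the coordinate of $Hx'$ to which $i$ maps, and multiply by the sign of $i$. By Lemma 3.2(b) with $\theta=1$ and Lemma 6.2, the error is at most $3\,\mathrm{err}_K(x')\le\mathrm{err}_k(x)$. The failure probability is at most $2/R+(12K+1)2^{-d}\le\delta$.

If $L>w$, take the median of $O(L/w)$ independent copies, each with failure probability $2^{-w}$. □

### 6.3 Parallel Minibatches

We use the CRCW work-depth model of [TTW14], with word operations at unit cost. The bounds are in expectation.

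**Theorem 6.4** *Let $L=\log n$ for the structure of Theorem 6.1, and $L=\log(1/\delta)$ for that of Theorem 6.3. Either structure can absorb a minibatch of $\mu$ unit updates with $O((\mu+k)\tau(L))$ work and temporary space, and with depth $L^{O(1)}+\mathrm{polylog}(\mu+k)$.*

Proof. Independent copies are handled in parallel, so consider one copy. Each update is destined for one of $O(k)$ instances of Theorem 4.1. Compute all reduced keys and destinations in parallel. If $\beta$ is used, evaluate it on full batches in parallel, and pass the remaining $d^{O(1)}$ updates through the sequential procedure.

Next, group the updates by destination. The algorithm of Rajasekaran and Reif [RR89] sorts $N$ integers of size $O(N)$ in linear work and polylogarithmic depth. After padding, this takes $O(\mu+k)$ work.

Cut each group into chunks of $dgM$ updates, with $M$ as in Section 4.4. One thread processes each full chunk into a private, initially zero sketch with the same hash functions, and flushes it. A balanced summation tree then adds these sketches to the instance's long counters. Initialization, the final flush, and summation cost $O(Kd+Qd)$ per chunk, which is $O(1)$ per update.

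Each group has less than one chunk left over. One thread per group passes these updates through the sequential procedure of its instance. Processing a chunk or a leftover takes $d^{O(1)}$ steps, and the summation has logarithmic depth. By linearity, the resulting sketch is the one obtained by sequential updates. □

For $\mu\ge k$, the work per element is constant whenever $\delta\ge2^{-w/\log w}$. The parallel Count-Min sketch of [TTW14, Theorem 6.1] uses the same order of space and $O(\log(1/\delta))$ work per element.

## 7. CONCLUSION

For unit insertions and deletions, the guarantees of Count-Min and CountSketch do not require time proportional to the number of rows. In the same asymptotic space, constant update time suffices down to failure probability $2^{-w/\log w}$, and $O(\log\log n)$ time suffices for heavy hitters with high probability. We have not shown that the remaining $\log\log n$ factor is necessary. We also leave open whether a comparable bound holds for increments of polynomial magnitude.
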